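# A short proof of the oracle property of penalized empirical likelihood for generalized linear models, under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mao (2021) stated that adaptive lasso penalized empirical likelihood has the oracle property in generalized linear models with $p^2/n\to0$ covariates. We show that the statement is false as printed: it needs a lower bound on the tuning parameter and a moment condition on the estimating functions. With these two repairs, we give a short proof that a consistent local minimizer exists and has the oracle property, with the same growth rate and limit law. Under a maximal bound of the kind used in the original argument, the proof covers every root-$(n/p)$-consistent local minimizer. Existence, rate, sparsity and normality all come from one gradient expansion and one inequality.

**AMS 2000 subject classifications:** Primary 62F12; secondary 62J12.

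**Keywords and phrases:** Adaptive lasso, Diverging dimension, Empirical likelihood, Oracle property.

## 1. INTRODUCTION

Empirical likelihood (EL) goes back to Owen [11] and was extended to estimating equations by Qin and Lawless [14]. For generalized linear models (GLMs), Chen and Cui [3] added equations that exploit the variance function. Penalized empirical likelihood (PEL) in diverging dimension was developed by Tang and Leng [16], Leng and Tang [8] and Chang et al. [1, 2]. For general estimating equations the dimension restrictions can be severe. For example, the normal approximation in [1] needs $p^5/n\to0$ when the number of equations is of order $p$.

Chen and Mao [4] combined the equations of [3] with the adaptive lasso of Zou [19]. Their main result, Theorem 2.2 of [4], asserts sparsity and asymptotic normality when $p^2/n\to0$. The argument has four stages. It bounds the Lagrange multiplier, expands the likelihood on a sphere to obtain consistency, and treats sparsity separately. It then derives normality from a constrained problem, using a second multiplier and two block inversions.

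That theorem cannot be proved exactly as printed. Its conditions allow an arbitrarily small penalty, and its sparsity proof shows only that the nonzero coefficients are retained. Its moment condition also fails to control the link function. We give a counterexample for each defect and repair both. The estimator, the rate $p^2/n\to0$, the growing number of nonzero coefficients and both conclusions are kept. We do not treat the likelihood ratio test of [4].

Our proof starts from the explicit linear approximation $\theta^*$ to the oracle estimator. We show that the EL criterion $\ell$ satisfies
$$n^{-1}\nabla\ell(\theta^*+u)=s+Ju+o_p(n^{-1/2}+\|u\|)$$
for small $u$, where $J$ is positive definite and $s$ vanishes on the true model. A minimizer cannot be improved by moving toward $\theta^*$, and this forces $u=o_p(n^{-1/2})$. All the conclusions follow from there. We need no preliminary consistency theorem, no expansion of the value of $\ell$, no second multiplier and no inversion of the joint system.

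Several ingredients are borrowed. Joint expansion in the multiplier and the parameter is due to [14], and we differentiate the profile likelihood as in Newey and Smith [9]. Localizing around the solution of a linearized problem is familiar from Hjort and Pollard [6] and, in growing dimension, Portnoy [13]. Shen and Xu [15] use a linearized multiplier and leave-one-out arguments for the EL ratio at the true parameter, under sub-Gaussian tails and without estimation or penalty. Our Hessian bound resembles those of Kuchibhotla [7] and Ostrovskii and Bach [10]. The sparsity step is the usual first-order argument of Fan and Li [5], Zou [19] and Wainwright [18].

Section 2 states the results, Section 3 discusses the tuning parameter, and Section 4 gives the counterexamples. The proofs are in the Appendix.

## 2. PENALIZED EMPIRICAL LIKELIHOOD

For each $n$, let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, be i.i.d. with
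$$\mathrm E(Y_i|X_i)=G(X_i^T\beta_0),\qquad \mathrm{Var}(Y_i|X_i)=\sigma_0^2V\{G(X_i^T\beta_0)\},$$
where $\sigma_0^2>0$ is fixed. Write $\theta=(\sigma^2,\beta^T)^T$ and $\epsilon_i=Y_i-G(X_i^T\beta_0)$. Given a weight function $\omega$ with values in $\mathbb R^r$, $1\le r\le p$, the $m=p+r+1$ estimating functions of [3, 4] are
$$Z_i(\theta)=\begin{pmatrix}\phi_i\\ \psi_iX_i\\ \phi_i\,\omega(X_i^T\beta,X_i)\end{pmatrix},\qquad 
\phi_i=\frac{(Y_i-G)^2}{\sigma^4V(G)}-\frac1{\sigma^2},\qquad \psi_i=\frac{(Y_i-G)G'}{V(G)},$$
with $G$ and $G'$ evaluated at $X_i^T\beta$. The vectors $Z_i=Z_i(\theta_0)$ have mean zero. In dual form (Owen [12]), the negative log EL ratio is
$$\ell(\theta)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^TZ_i(\theta)\},$$
where $\lambda$ ranges over the vectors for which all the logarithms are defined.

Put $a_n=(p/n)^{1/2}$. As in [4], we assume throughout that an initial estimator with $\|\tilde\beta-\beta_0\|=O_p(a_n)$ is given. With $\tilde w_j=1/|\tilde\beta_j|$ and $\tau\ge0$, the PEL criterion is
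$$\ell_p(\theta)=\ell(\theta)+n\tau\sum_{j=1}^p\tilde w_j|\beta_j|.\tag{1}$$
We set $\infty\cdot0=0$, and require local minimizers to have finite value.

Order the coordinates so that $\mathcal A=\{j:\beta_{0j}\ne0\}=\{1,\dots,d\}$, where $d$ may grow with $n$. Let $\theta_1$ consist of $\sigma^2,\beta_1,\dots,\beta_d$, with true value $\theta_{10}$, and let $\theta_2$ contain the remaining coordinates. Define
$$\Sigma=\mathrm E(Z_iZ_i^T),\qquad \Omega=(\Omega_1,\Omega_2)=\mathrm E\frac{\partial Z_i(\theta_0)}{\partial\theta^T},\qquad J=\Omega^T\Sigma^{-1}\Omega,\qquad B=J_{11}^{-1},$$
with blocks corresponding to $\theta_1,\theta_2$. This is the matrix $B$ of [4], written there as a Schur complement in $J^{-1}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

The function $Z_i(\theta)$ depends on $\theta$ only through $\sigma^2$ and $X_i^T\beta$. We can therefore write
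$$Z_i(\theta)=z_i\{T_i(\theta-\theta_0)\},\qquad T_i=\mathrm{diag}(1,X_i^T)\in\mathbb R^{2\times(p+1)}.$$
In the following conditions, constants do not depend on $n$.

- **(C1′)** There are $\delta\in(0,\sigma_0^2)$ and matrices $A_i=A^{(n)}(X_i,Y_i)$ with $m$ columns such that, for every $\lambda$, the function $\lambda^Tz_i(t)$ is $C^2$ on $\|t\|<\delta$, and its partial derivatives of orders $0,1,2$ are bounded there in absolute value by $\|A_i\lambda\|$. The matrices $U_i=\mathrm{diag}(A_i,T_i)$ satisfy
$$\|\mathrm E(U_i^TU_i)\|=O(1),\qquad \mathrm E\|U_i\|_F^4=O(p^2).\tag{2}$$
- **(C2)** The spectrum of $\Sigma$ lies in an interval $[C_1,C_2]\subset(0,\infty)$.
- **(C3)** $G\in C^3$ and $V\in C^2$.
- **(C4)** $p\to\infty$ and $p^2/n\to0$.
- **(C5)** $|\beta_{0j}|\ge M>0$ for all $j\in\mathcal A$.
- **(C6)** $(nd)^{1/2}\tau\to0$.
- **(C7)** $\tau>0$ and $\max_{j\notin\mathcal A}|\tilde\beta_j|=o_p(n^{1/2}p^{-1/4}\tau)$.

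One more condition is used to pass from one local minimizer to all those with rate $a_n$.

- **(C8)** $a_n\max_i\|U_i\|=o_p(1)$.

**Remark 2.1.** Conditions (C2)–(C6) are those of [4], and (C7) is the missing lower bound on $\tau$. Condition (C1′) replaces (C1) of [4]. That condition asks that $\epsilon_i$ be independent of $X_i$ and that $\|X_i\|^{3\alpha}$, $|\epsilon_i|^{2\alpha}$ and $\|\partial\omega/\partial\theta^T\|^\alpha$ be integrable for some $\alpha>4$. We do not need the independence.

In Lemma 1 of [4], (C1) is used as though the norms of $Z_i$ and its derivatives had moments bounded in $n$, which gives maximal bounds of type (C8). Our conditions are weaker than such an envelope bound. Indeed, suppose that $M_i\ge1$ bounds $\|X_i\|$ and the norms of $z_i$ and its first two derivatives on $\|t\|<\delta$, with $\mathrm EM_i^4=O(1)$. Then (C1′) holds with $A_i=M_iI_m$, and (C8) follows from (C4) because $a_nn^{1/4}\to0$. Some relaxation is necessary, since (C2) forces $\mathrm E\|Z_i\|^2\ge C_1m\to\infty$.

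**Remark 2.2.** Suppose that $\omega(t,x)=h(t)x$ with $h\in C^2$. The blocks of $z_i(t)$ are then scalar multiples of $1$, $X_i$ and $X_i$. If $M_i\ge1$ bounds these scalars and their first two derivatives on $\|t\|<\delta$, we may take $A_i=\sqrt3M_i\,\mathrm{diag}(1,X_i^T,X_i^T)$. Thus (C1′) holds whenever $\|\mathrm E(M_i^2X_iX_i^T)\|$ and $\max_j\mathrm E\{M_i^4(1+X_{ij}^4)\}$ are bounded.

Call such a model *bounded* if the following are bounded by a constant:

- $|\epsilon_i|$, $\max_j|X_{ij}|$ and $\|\mathrm E(X_iX_i^T)\|$;
- the functions $G'$, $1/(V\circ G)$ and $h$, with their first two derivatives, within distance $\delta$ of the support of $X_i^T\beta_0$.

In a bounded model $M_i$ can be taken constant, and $\|U_i\|=O(p^{1/2})$. So (C1′) holds, and (C8) follows from (C4).

The main result is the following.

**Theorem 2.1.** *Assume* (C1′) *and* (C2)–(C7). *With probability tending to one, $\ell_p$ has a local minimizer $\hat\theta$ such that $\|\hat\theta-\theta_0\|=O_p(a_n)$ and:*

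(i) (Sparsity) $\mathrm P(\hat\theta_2=0)\to1$.

(ii) (Asymptotic normality) *For fixed $q$ and nonrandom $W_n\in\mathbb R^{q\times(d+1)}$ with $W_nW_n^T\to\Gamma$,*
$$n^{1/2}W_nB^{-1/2}(\hat\theta_1-\theta_{10})\to N(0,\Gamma)\quad\text{in distribution}.$$

*If* (C8) *also holds, then* (i) *and* (ii) *hold for every sequence of local minimizers with $\|\hat\theta-\theta_0\|=O_p(a_n)$.*

**Remark 2.3.** The minimizer constructed in [4] is a local one with this rate, and the local reading cannot be avoided. If $G$ is even and $\omega(t,x)=x$, then $\ell_p(\sigma^2,-\beta)=\ell_p(\sigma^2,\beta)$, so global minimizers come in opposite pairs.

The same argument shows that (C7) cannot simply be omitted.

**Theorem 2.2.** *Assume* (C1′), (C2)–(C6) *and* (C8). *Suppose that $\tau\tilde w_j=o_p(n^{-1/2})$ for some nonrandom $j=j_n\notin\mathcal A$. Then every sequence of local minimizers with $\|\hat\theta-\theta_0\|=O_p(a_n)$ satisfies $\mathrm P(\hat\theta_2=0)\to0$.*

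## 3. SELECTION OF THE TUNING PARAMETER

In fixed dimension, Zou [19] requires $n\tau\to\infty$ for these weights. The next result gives explicit counterparts in growing dimension.

**Proposition 3.1.** *Assume* (C4).

(a) *If $n\tau/p^{3/4}\to\infty$, then* (C7) *holds.*

(b) *If $\max_j|\tilde\beta_j-\beta_{0j}|=O_p(p^{1/4}n^{-1/2})$, then $\tau=n^{-3/4}$ satisfies* (C6) *and* (C7) *for every $d\le p$.*

(c) *In a bounded model satisfying* (C2) *and* (C3), *any least-squares estimator with $\|\tilde\beta-\beta_0\|=O_p(a_n)$ satisfies the hypothesis of* (b).

Part (a) asks nothing more of $\tilde\beta$, and is compatible with (C6) when $dp^{3/2}/n\to0$. For bounded models and the initial estimator of [4], parts (b) and (c) give one tuning sequence that works throughout the range $d\le p=o(n^{1/2})$.

## 4. COUNTEREXAMPLES

**Example 1** (the penalty needs a lower bound). Take $G(t)=t$, $V\equiv1$ and $\omega(t,x)=x$. Let the $X_{ij}$ be independent random signs, and let $\epsilon_i$ be independent of them and uniform on $[-\sqrt3,\sqrt3]$. Let $p$ satisfy (C4), and let $\beta_0$ have $d<p$ entries equal to one and the rest zero.

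This model is bounded, and $\Sigma=\mathrm{diag}(\tfrac45,I_p,\tfrac45I_p)$. It also satisfies (C1) of [4]. The least-squares coordinate $\tilde\beta_p$ is nonzero with probability tending to one. Hence any sufficiently small positive sequence $\tau$ satisfies both (C6) and $\tau\tilde w_p=o_p(n^{-1/2})$. By Theorem 2.2, sparsity fails with probability tending to one.

**Example 2** (the printed moment condition is insufficient). Take $G(t)=e^t$, $V\equiv1$, $\omega(t,x)=e^{x_1}x$, $\beta_0=(1,0,\dots,0)^T$ and $p=\lceil\log n\rceil$. Let $\epsilon_i\sim N(0,1)$ be independent of $X_i$, and define $t_n$ by $t_ne^{t_n}=n$. With probability $1-n^{-2}$ let $X_i=0$. Otherwise let $X_i=t_n(1,\zeta_2,\dots,\zeta_p)^T$, where the $\zeta_j$ are independent random signs.

Every positive moment of $\|X_i\|$ tends to zero, and $\partial\omega/\partial\theta^T=0$. Since $\mathrm E(e^{2X_{i1}}X_iX_i^T)=I_p$ and $\|\mathrm E\omega\|=1/n$, we have
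$$\|\Sigma-\mathrm{diag}(2,I_p,2I_p)\|=2/n,\qquad B\to\mathrm{diag}(2,1).$$
So (C1)–(C5) of [4] hold, even with constants uniform in $n$. But with probability at least $1-1/n$ all the $X_i$ vanish, and then $\ell$ does not depend on $\beta$. On this event every local minimizer has $\hat\beta=0$, for any $\tau>0$ and any initial estimator. Thus (ii) fails, whether or not (C7) is imposed.

## APPENDIX A. PROOFS OF THEOREMS

Below, $C$ denotes a constant that may change from line to line, and $|v|_i=\|U_iv\|$. A remainder is *uniformly* $o_p\{b(v)\}$ if, with probability tending to one, its norm is at most $\varepsilon_nb(v)$ for all $v$ considered, with a single $\varepsilon_n=o_p(1)$.

We first record three elementary consequences of (2) and (C4). The first is
$$\sum_i\|U_i\|_F^4=o_p(n^2),\qquad S_n:=\Big\|n^{-1}\sum_iU_i^TU_i\Big\|=O_p(1).\tag{3}$$
Here the first bound is Markov's inequality. The second holds because the average has mean squared Frobenius distance $O(p^2/n)$ from its expectation.

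Next, if vectors $x_i$ satisfy $|e^Tx_i|\le c_i|e|_i$ for all $e$, the Cauchy–Schwarz inequality gives
$$\Big\|n^{-1}\sum_ix_i\Big\|^2\le n^{-1}S_n\sum_ic_i^2.\tag{4}$$

Finally, let $\xi_i$ be i.i.d. centered vectors with $\|\mathrm{Var}(\xi_i)\|\le C$ and $\mathrm E\|\xi_i\|^4\le Cp^2$. For a nonrandom matrix $Q$ and $I\subset\{1,\dots,n\}$, expanding the fourth power gives
$$\mathrm E\Big\|n^{-1}\sum_{i\in I}Q\xi_i\Big\|^4\le\frac{\mathrm E\|Q\xi_1\|^4}{n^3}+\frac{3(\mathrm E\|Q\xi_1\|^2)^2}{n^2}\le\frac{C\|Q\|_F^4}{n^2}.\tag{5}$$

Call a radius $\rho$, possibly random, *admissible* if $\rho\ge n^{-1/2}$ and $\rho\max_i\|U_i\|=o_p(1)$. By (3), $\rho=n^{-1/2}$ is admissible. Under (C8), so is every $\rho\ge n^{-1/2}$ of order $O_p(a_n)$.

**Lemma 1.** *Let $(f_i,U_i)$ be i.i.d., and assume* (2) *and* (C4). *Suppose that $f_i$ is $C^2$ on $\{\eta:|\eta|_i<\delta'\}$ for a constant $\delta'>0$, and that $\mathrm E\nabla f_i(0)=0$. With $H_i=\nabla^2f_i(0)$, suppose that on this set, for all $e,v$,*
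$$|e^T\nabla f_i(0)|\le C|e|_i,\qquad |e^TH_iv|\le C|e|_i|v|_i,\qquad |e^T\{\nabla^2f_i(\eta)-H_i\}v|\le C|\eta|_i|e|_i|v|_i.\tag{6}$$
*Put $L=n^{-1}\sum_if_i$, $K=\mathrm EH_i$ and $\eta^*=P\nabla L(0)$, where $P$ is nonrandom and $\|P\|\le C$. Let $\rho$ be admissible. Then, uniformly over $\eta=\eta^*+v$ with $\|v\|\le\rho$, we have $\max_i|\eta|_i=o_p(1)$ and*
$$\nabla^2L(\eta)=K+o_p(1),\qquad \nabla L(\eta)=\nabla L(0)+K\eta+o_p(n^{-1/2}+\|v\|).$$

*Proof.* Write $\eta^*=n^{-1}\sum_i\xi_i$ with $\xi_i=P\nabla f_i(0)$. By (2) and (6), $\|\mathrm{Var}(\xi_i)\|\le C$ and $\|\xi_i\|\le C\|U_i\|$. Hence $\eta^*=O_p(a_n)$, and by (3) the numbers $b_i=|\xi_i/n|_i$ satisfy $\sum_ib_i^2=o_p(1)$.

The vector $\eta^*-\xi_i/n$ is independent of $U_i$. Applying (5) conditionally, with $Q=U_i$, gives
$$\mathrm E\sum_i|\eta^*-\xi_i/n|_i^4\le Cp^2/n\to0.$$
Therefore $\sum_i|\eta^*|_i^4=o_p(1)$. Also $\max_i|v|_i=o_p(1)$ and $\sum_i|v|_i^2\le nS_n\|v\|^2$. So, uniformly,
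$$\max_i|\eta|_i=o_p(1),\qquad \sum_i|\eta|_i^4=o_p(1+n\|v\|^2).\tag{7}$$

Let $\bar H=n^{-1}\sum_iH_i$. By (3), (6) and (7), $\nabla^2L(\eta)=\bar H+o_p(1)$. Integrating the last bound in (6) from $0$ to $\eta$, and using (4) with $c_i=C|\eta|_i^2$, gives
$$\nabla L(\eta)=\nabla L(0)+\bar H\eta+o_p(n^{-1/2}+\|v\|).$$

It remains to replace $\bar H$ by $K$. Taking coordinate vectors in (6) shows that $\|H_i\|_F\le C\|U_i\|_F^2$. Thus $\mathrm E\|H_i-K\|_F^2\le Cp^2$ and $\bar H-K=o_p(1)$. This settles the Hessian and the term $(\bar H-K)v$. The remaining term is
$$(\bar H-K)\eta^*=n^{-2}\sum_{i\ne k}(H_i-K)\xi_k+n^{-2}\sum_iH_i\xi_i-n^{-1}K\eta^*.$$
In the first sum, summands with different sets $\{i,k\}$ are uncorrelated. The first term therefore has second moment at most $2n^{-2}\mathrm E\|(H_1-K)\xi_2\|^2\le Cp^2/n^2=o(1/n)$. The second term is $o_p(n^{-1/2})$ by (4) with $c_i=Cb_i$. The third is $O_p(a_n/n)$, since $\|K\|\le C$ by (2) and (6). □

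We now turn to EL, under (C1′) and (C2)–(C4). Condition (C1′) gives $\|Z_i\|\le\|U_i\|$ and $|\lambda^T\Omega u|\le\sqrt2\,\mathrm E(\|A_i\lambda\|\|T_iu\|)$, so $\|\Omega\|\le C$. Conditioning on $X_i$ shows that the first $p+1$ rows of $\Omega$ form the matrix
$$\begin{pmatrix}-\sigma_0^{-4}&*\\0&-\sigma_0^{-2}\mathrm{Var}(\psi_iX_i)\end{pmatrix},$$
with $\psi_i$ evaluated at $\theta_0$. By (C2), this matrix has a bounded inverse. Hence the eigenvalues of $J$ and $B$ are bounded away from zero and infinity.

With $\bar Z=n^{-1}\sum_iZ_i$, define
$$\theta_1^*=\theta_{10}-B\Omega_1^T\Sigma^{-1}\bar Z,\qquad\theta_2^*=0,\qquad\lambda^*=\Sigma^{-1}\{\bar Z+\Omega(\theta^*-\theta_0)\},\qquad s=\Omega^T\lambda^*.\tag{8}$$
Each of $\theta^*-\theta_0$, $\lambda^*$ and $s$ is the image of $\bar Z$ under a nonrandom matrix of bounded norm, and so is $O_p(a_n)$. Since $J_{11}B=I$, the first $d+1$ coordinates of $s$ vanish. We write $s_j$ and $u_j$ for the coordinates of $s$ and $u$ corresponding to $\beta_j$.

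**Lemma 2.** *Assume* (C1′) *and* (C2)–(C4), *and let $\rho$ be admissible. With probability tending to one, $\ell$ is finite and $C^1$ near the ball $D=\{\theta^*+u:\|u\|\le\rho\}$. Uniformly on $D$,*
$$n^{-1}\nabla\ell(\theta^*+u)=s+Ju+o_p(n^{-1/2}+\|u\|).\tag{9}$$

*Proof.* Let $\eta=(\lambda,\theta-\theta_0)$, $t=T_i(\theta-\theta_0)$, $g_i(\eta)=\lambda^Tz_i(t)$ and $f_i=\log(1+g_i)$. Writing $\dot z_i$ for the Jacobian of $z_i$, we have
$$\nabla g_i=\begin{pmatrix}z_i(t)\\T_i^T\dot z_i(t)^T\lambda\end{pmatrix},\qquad\nabla^2g_i=\begin{pmatrix}0&\dot z_i(t)T_i\\T_i^T\dot z_i(t)^T&T_i^T\nabla_t^2\{\lambda^Tz_i(t)\}T_i\end{pmatrix}.$$
Suppose that $|\eta|_i<\min(\delta,1/2)$. By (C1′),
$$|g_i|\le|\eta|_i,\qquad |e^T\nabla g_i|\le C|e|_i,\qquad |e^T\nabla^2g_i\,v|\le C|e|_i|v|_i.$$
Moreover, $e^T\nabla g_i$ and $e^T\nabla^2g_i\,v$ differ from their values at $\eta=0$ by at most $C|\eta|_i$ times these bounds. For the blocks containing $\lambda$, this follows from $\|A_i\lambda\|\le|\eta|_i$. For the others, it is the mean value theorem in $t$. Since
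$$\nabla^2f_i=\frac{\nabla^2g_i}{1+g_i}-\frac{\nabla g_i\nabla g_i^T}{(1+g_i)^2},$$
the bounds (6) hold, and
$$\nabla L(0)=\begin{pmatrix}\bar Z\\0\end{pmatrix},\qquad K=\begin{pmatrix}-\Sigma&\Omega\\\Omega^T&0\end{pmatrix}.$$

Fix a constant $\kappa$ with $C_1\kappa\ge\|\Omega\|+1$. Apply Lemma 1 with $\eta^*=(\lambda^*,\theta^*-\theta_0)$ and radius $(\kappa+1)\rho$. At $\lambda=\lambda^*+\mu$ and $\theta=\theta^*+u$, with $\|\mu\|\le\kappa\rho$ and $\|u\|\le\rho$, it gives
$$\nabla_\lambda L=-\Sigma\mu+\Omega u+R_1,\qquad\nabla_\theta L=s+\Omega^T\mu+R_2,\tag{10}$$
where $R_1$ and $R_2$ are uniformly $o_p(n^{-1/2}+\|u\|+\|\mu\|)$.

On the sphere $\|\mu\|=\kappa\rho$ we have $\mu^T\nabla_\lambda L\le-\kappa\rho^2\{1-o_p(1)\}$. So, with probability tending to one, for every $u$ the maximum of $L$ over $\|\mu\|\le\kappa\rho$ is attained at an interior stationary point. By concavity in $\lambda$ this is the global maximum, and its value is $\ell(\theta)/n$.

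Because $\nabla^2_{\lambda\lambda}L=-\Sigma+o_p(1)$ is invertible, the implicit function theorem shows that $\ell$ is $C^1$ near $\theta$, with $n^{-1}\nabla\ell=\nabla_\theta L$ at the stationary point. There the first equation in (10) gives $\mu=\Sigma^{-1}\Omega u+o_p(n^{-1/2}+\|u\|)$. Substituting into the second gives (9). □

*Proof of Theorem 2.1.* Let $\rho$ be admissible, and let $\hat\theta=\theta^*+u$ be any local minimizer of $\ell_p$ restricted to $D$, possibly on the boundary. The derivative of $\ell_p$ at $\hat\theta$ in the direction $-u$ is nonnegative. Since $\theta_2^*=0$, this gives
$$n^{-1}u^T\nabla\ell(\hat\theta)+\tau\sum_{j\notin\mathcal A}\tilde w_j|u_j|\le\tau\sum_{j\in\mathcal A}\tilde w_j|u_j|.$$
By (C5) and the consistency of $\tilde\beta$, we have $\max_{j\in\mathcal A}\tilde w_j\le2/M$ with probability tending to one. The right side is then at most $2\tau d^{1/2}\|u\|/M$, which is $o(n^{-1/2})\|u\|$ by (C6). Inserting (9), we obtain
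$$u^TJu+\sum_{j\notin\mathcal A}(\tau\tilde w_j-|s_j|)\,|u_j|\le\|u\|\;o_p(n^{-1/2}+\|u\|).\tag{11}$$

By (5), $\mathrm E\sum_js_j^4\le Cp/n^2$, so $\max_j|s_j|=O_p(p^{1/4}n^{-1/2})$. Hence (C7) implies that, with probability tending to one,
$$\tau\tilde w_j\ge|s_j|+n^{-1/2}\quad\text{for all }j\notin\mathcal A.\tag{12}$$
The sum in (11) is then nonnegative. As the eigenvalues of $J$ are bounded away from zero,
$$\|\hat\theta-\theta^*\|=o_p(n^{-1/2}).\tag{13}$$

*Existence and rate.* Take $\rho=n^{-1/2}$, and let $\hat\theta$ minimize the lower semicontinuous function $\ell_p$ on the compact ball $D$. By (13), with probability tending to one $\hat\theta$ is interior, and so is an unrestricted local minimizer. It has rate $a_n$ because $\theta^*$ does.

If (C8) holds and $\hat\theta$ is any local minimizer with rate $a_n$, take instead $\rho=n^{-1/2}+\|\hat\theta-\theta^*\|$. This radius is admissible, so (13) holds again. The rest of the proof applies to both cases.

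*Sparsity.* By (9) and (13), $\|n^{-1}\nabla\ell(\hat\theta)-s\|<n^{-1/2}$ with probability tending to one. If $\hat\beta_j\ne0$ for some $j\notin\mathcal A$, stationarity in $\beta_j$ gives
$$\tau\tilde w_j=n^{-1}|\partial\ell(\hat\theta)/\partial\beta_j|<|s_j|+n^{-1/2}.$$
This contradicts (12), and (i) follows.

*Normality.* By (8) and (13),
$$n^{1/2}W_nB^{-1/2}(\hat\theta_1-\theta_{10})=n^{-1/2}\sum_i\zeta_i+o_p(1),\qquad\zeta_i=-W_nB^{1/2}\Omega_1^T\Sigma^{-1}Z_i.$$
The $\zeta_i$ are i.i.d. and centered, with covariance $W_nW_n^T\to\Gamma$ and $\mathrm E\|\zeta_i\|^4=O(p^2)=o(n)$. These are Lyapunov's conditions, so $n^{-1/2}\sum_i\zeta_i\to N(0,\Gamma)$ by the central limit theorem for triangular arrays [17, Proposition 2.27]. □

*Proof of Theorem 2.2.* Take $\rho=n^{-1/2}+\|\hat\theta-\theta^*\|$. Inequality (11) was derived without (C7). On the event $\{\hat\theta_2=0\}$ its sum vanishes, so (13) holds on that event. There, minimality in $\beta_j$ and (9) give
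$$|s_j|\le\tau\tilde w_j+o_p(n^{-1/2})=o_p(n^{-1/2}).$$
By (8), $n\mathrm{Var}(s_j)$ is a diagonal entry of $J_{22}-J_{21}J_{11}^{-1}J_{12}$, and so is at least the smallest eigenvalue of $J$. Lyapunov's theorem gives $s_j/\{\mathrm{Var}(s_j)\}^{1/2}\to N(0,1)$. The probability of the event therefore tends to zero. □

*Proof of Proposition 3.1.* In (a), $\max_{j\notin\mathcal A}|\tilde\beta_j|$ divided by $n^{1/2}p^{-1/4}\tau$ is $O_p\{p^{3/4}/(n\tau)\}=o_p(1)$. In (b), the same ratio is $O_p\{(p^2/n)^{1/4}\}$, and $(nd)^{1/2}\tau\le(p^2/n)^{1/4}$.

For (c), apply Lemma 1 with $U_i=X_i^T$ and
$$f_i(\eta)=\tfrac12[Y_i-G\{X_i^T(\beta_0+\eta)\}]^2.$$
The gradient $\nabla f_i(0)=-\epsilon_iG'X_i$ is centered. The Hessian is $\{G'^2-(Y_i-G)G''\}X_iX_i^T$, and its scalar factor is bounded and Lipschitz in $X_i^T\eta\in(-\delta,\delta)$. Thus (6) holds. The matrix $K=\mathrm E(G'^2X_iX_i^T)$ has a bounded inverse, by (C2) and the bound on $1/(V\circ G)$.

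Take $P=-K^{-1}$ and $v=\tilde\beta-\beta_0-\eta^*$. The radius $\rho=n^{-1/2}+\|v\|=O_p(a_n)$ is admissible because $\|X_i\|\le Cp^{1/2}$. The equation $\nabla L(\tilde\beta-\beta_0)=0$ now gives $Kv=o_p(n^{-1/2}+\|v\|)$, so $v=o_p(n^{-1/2})$. Finally, (5) gives $\max_j|\eta_j^*|=O_p(p^{1/4}n^{-1/2})$. □
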